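\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Semiparametric Causal Mediation Analysis when\\ No Essential Heterogeneity Holds Only in an Unknown Subpopulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G-estimation under ``No Essential Heterogeneity'' (NEH) recovers mediation parameters despite unmeasured mediator--outcome confounding. Faleh, Morelli and Brandt (2026) prove asymptotic normality for a version with learned weights, assuming that NEH and the structural model hold at every covariate value and that the weights converge faster than $n^{-1/4}$. We obtain root-$n$ normal inference when the causal assumptions hold only in an unknown subpopulation that satisfies a plurality rule. If this subpopulation is an open set, we need no convergence rate, no smoothness and no lower bound on the size of the violations. For any chosen $\eta>0$, the variance is within a factor $1+\eta$ of that of an oracle who knows the set. We prove that no estimator achieves $\eta=0$. If the subpopulation is an arbitrary measurable set, we determine the first-stage accuracy that is necessary and sufficient for a centred normal limit under a margin condition. For violations bounded away from zero, it is exactly $o(n^{-1/4})$.
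\end{abstract}

\section{Introduction}

A randomised trial shows whether a treatment works. To learn how it works, one also needs the effect of a mediator on the outcome, and the mediator is not randomised. When the common causes of mediator and outcome are unmeasured, that effect can still be identified from the way the treatment's effect on the mediator varies with baseline covariates. Ten Have et al.\ (2007) and Small (2012) developed this strategy, which rests on the G-estimation of Robins (1994). Zheng and Zhou (2015) showed that it requires only a structural mean model and the mean restriction known as NEH.

Faleh, Morelli and Brandt (2026) learn the weights of the estimating equation with a neural network. The main theorem for their estimator, UNIT, is their Proposition~2. It gives asymptotic normality if the mediator's conditional average treatment effect (CATE) is estimated with error $o_p(n^{-1/4})$. Two refinements follow from existing ideas. Learned instruments need only converge, at any speed (Chen, Chen and Lewis, 2021), and inverse-variance weighting gives efficiency (Chamberlain, 1992; Newey, 1990). Scheidegger, Guo and B\"uhlmann (2025) treat learned instruments with a nonparametric baseline.

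All these results require the identifying restriction to hold throughout the population. Suppose that a therapy has an additional direct pathway in some patients, or that in some patients an unmeasured trait modifies both links of the causal chain. UNIT is then inconsistent in general, even if the affected group is small. The analyst rarely knows which group it is.

The literature on invalid instruments addresses a related problem by selecting the largest set of mutually compatible moments (Andrews, 1999; Kang et al., 2016; Guo et al., 2018). We borrow its plurality rule. With a fixed finite list of instruments, every violation is eventually detected, and the selected estimator behaves like an oracle that knows which instruments are valid. Cheng and Liao (2015) let the list grow, under a lower bound on the size of the violations. Guo (2023) and Mei, Fan and Guo (2026) construct intervals for finite lists that tolerate undetected violations. A related regression problem concerns a function that is flat on an unknown interval. Mallik et al.\ (2011) estimate its level at rate $\sqrt n$ when part of the interval is known. With one response per covariate value and no such knowledge, they leave the rate open.

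Continuous covariates supply infinitely many moments. A violation may fade to zero at the edge of the affected group, or occur in infinitely many small pockets. Some violations are then undetectable at every sample size, and the usual selection argument fails. Our proposal is to screen the covariate space at a fine resolution, estimate the oracle's variance from the retained region, and then return to the coarsest resolution that nearly achieves this variance.

\paragraph{Contributions.}
First, we extend the asymptotic normality theorem to an unknown open region of validity, with variance within $1+\eta$ of the oracle's (Proposition~\ref{prop:main}). Nothing is lost if the region is the whole population. A default first stage meets the conditions of this result under second moments and positive residual variance (Proposition~\ref{prop:default}). Second, for arbitrary measurable regions, we show how accurately the CATEs must be learned to match the oracle exactly (Proposition~\ref{prop:learned}). Third, we prove that the factor $1+\eta$ and the openness condition cannot be removed from the first result, and that the accuracy required by the second cannot be relaxed (Propositions~\ref{prop:eta} and~\ref{prop:rate}).

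\paragraph{Outline.}
Section~\ref{sec:framework} sets out the model and the weakened assumptions. Section~\ref{sec:methods} describes the estimators and their guarantees. Section~\ref{sec:limits} presents two scenarios that limit what any method can do, and Section~\ref{sec:discussion} concludes. Formal statements and proofs are in the appendices.

\section{Causal Framework}\label{sec:framework}

\subsection{Model and potential outcomes}

The data are $n$ independent copies of $(X,T,M,Y)\sim P$, with covariates $X\in\R^d$, treatment $T\in\{0,1\}$, mediator $M$ and outcome $Y$. The potential mediator and outcome are $M(t)$ and $Y(t,m)$. Let $H=h(T,M,X)\in\R^K$ be the known basis of the structural mean model, with $h(0,0,X)=0$. The leading example is $H=(T,M)^\top$, whose coefficients are the controlled direct effect $\theta_1$ and the mediator effect $\theta_2$. Throughout, $|\cdot|$ is the Euclidean norm and $\E[Y^2+|H|^2]<\infty$. For a set $A$ of covariate values, $P(A)=\Pr(X\in A)$.

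With $p=\Pr(T=1)$, put
\[
Z=\frac{T-p}{p(1-p)},\qquad O=Z\binom{Y}{H},\qquad
\Gamma(X)=\E[O\mid X]=\binom{\tau_Y(X)}{W(X)} .
\]
Under randomisation, $\Gamma$ collects the CATEs on $Y$ and on the entries of $H$. In the leading example $W=(1,\tau_M)^\top$, where $\tau_M$ is the mediator CATE.

\subsection{Causal assumptions}

\begin{assumption}[Consistency and randomisation]\label{ass:rand}
We have $M=M(T)$ and $Y=Y(T,M)$. The treatment is jointly independent of $X$ and all potential mediators and outcomes, and $p\in(0,1)$ is known.
\end{assumption}

\begin{assumption}[NEH in a subpopulation]\label{ass:neh}
There are $\theta_0\in\R^K$ and an unknown set $S_0$ with $P(S_0)>0$ such that
\[
\E[Y-Y(0,0)\mid M,T,X]=H^\top\theta_0\qquad\text{on }\{X\in S_0\}.
\]
\end{assumption}

This is what NEH and the structural mean model assert at the realised treatment and mediator. Faleh et al.\ require it with $S_0=\R^d$. Define the residual, the \emph{violation} and the \emph{valid region} by
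\[
\zeta=Y-H^\top\theta_0,\qquad
\Delta(X)=\E[Z\zeta\mid X]=\tau_Y(X)-W(X)^\top\theta_0,\qquad
S=\{x:\Delta(x)=0\}.
\]
On $S_0$, averaging over $M$ and using randomisation gives $\E[\zeta\mid T,X]=\E[Y(0,0)\mid X]$. Hence $S$ contains $S_0$ up to a null set. On $S$, the mean $\E[\zeta\mid T,X]$ does not depend on $T$, and we denote it by $g(X)$.

Let $a_0$ be the unit vector in the direction $(1,-\theta_0^\top)^\top$, so that $S=\{a_0^\top\Gamma=0\}$.

\begin{assumption}[Plurality]\label{ass:plur}
For every unit vector $a\in\R^{K+1}$ other than $\pm a_0$, we have $P(a^\top\Gamma=0)<P(S)$.
\end{assumption}

If $P(S)=1$, this says that no nontrivial linear combination of the entries of $W$ vanishes almost surely, which is the non-degeneracy condition of Faleh et al. In the leading example, it says that the point $(\tau_M(X),\tau_Y(X))$ is more likely to lie on the structural line $\tau_Y=\theta_1+\theta_2\tau_M$ than on any other line. A majority is not needed. If no line carries positive probability outside $S$, any $P(S)>0$ suffices, provided $\tau_M$ is not almost surely constant on $S$.

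For an example, take
\[
M=\tau_M(X)(1+U)T+\varepsilon_M,\qquad
Y=\theta_1T+\{\theta_2+\gamma(X)U\}M+\varepsilon_Y,
\]
with an independent standard normal $U$ and correlated errors that are independent of $T$. NEH holds where $\gamma=0$, and $\Delta=\gamma\tau_M$. UNIT converges to $\theta_0+\E[WW^\top]^{-1}\E[W\Delta]$.

\begin{assumption}[Open valid region]\label{ass:open}
The set $S$ differs from an open set by a set of probability zero.
\end{assumption}

This holds whenever the boundary of $S$ has probability zero. It allows infinitely many components and places no restriction on the size or smoothness of $\Delta$.

\subsection{The oracle and the optimal weight function}

For a weight $w(X)\in\R^K$, a baseline $b(X)\in\R$ and a set $A$, write $\psi=Zw(X)\{\zeta-b(X)\}$ and
\[
G_A=\E[\one_A\,wW^\top],\qquad \Sigma_A=\E[\one_A\,\psi\psi^\top],\qquad V_A=G_A^{-1}\Sigma_AG_A^{-\top}.
\]
An oracle who knows $S$ discards the other units and obtains the asymptotic variance $V_S$. For $P(S)=1$, $w=W$ and $b=g$, this is the variance of UNIT. Let
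\[
\Omega(X)=\frac{\Var(\zeta\mid T=1,X)}{p}+\frac{\Var(\zeta\mid T=0,X)}{1-p},\qquad
I_S=\E\bigl[\one_S\,WW^\top/\Omega\bigr].
\]
Then $\Sigma_A\succeq\E[\one_A\,ww^\top\Omega]$. When $I_S$ is finite, the matrix Cauchy--Schwarz inequality gives $V_S\succeq I_S^{-1}$, with equality for $w=W/\Omega$ and $b=g$ on $S$. The matrix $I_S^{-1}$ is the classical efficiency bound for known $S$ (Chamberlain, 1992; Robins, 1994).

\section{Methods: Screening for the Valid Region}\label{sec:methods}

\subsection{Cross-fitted G-estimation on a region}

As in Chernozhukov et al.\ (2018), split the sample at random into a fixed number of folds of nearly equal size. For each unit, $\hat w$ and $\hat b$ denote a weight and a baseline fitted outside its fold. With $\Pn$ the sample average, define for a set $C$
\begin{align*}
\hat G_C&=\Pn[\one_C\,Z\hat wH^\top], &
\hat\theta_C&=\hat G_C^{-1}\,\Pn[\one_C\,Z\hat w\,(Y-\hat b)],\\
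\hat\Sigma_C&=\Pn[\one_C\,Z^2\hat w\hat w^\top(Y-H^\top\hat\theta_C-\hat b)^2], &
\hat V_C&=\hat G_C^{-1}\hat\Sigma_C\hat G_C^{-\top}.
\end{align*}
If a required inverse does not exist, the output may be set arbitrarily. We ask that $(\hat w,\hat b)$ converge to some limit $(w,b)$, at any speed (Assumption~\ref{ass:reg}). The baseline may be nonlinear or misspecified.

\subsection{Screening with a stopping rule}

Map $\R^d$ onto $(0,1)^d$ by applying the logistic function to each coordinate. Let $\Pi_0$ be the trivial partition. Obtain $\Pi_j$ by halving every cell of $\Pi_{j-1}$, cycling through the coordinates, and regard the $2^j$ cells as subsets of $\R^d$. The finest level $J=J_n$, its number of cells $N=2^J$, and two positive tolerances $\lambda_n,\kappa_n$ must satisfy
\begin{equation}\label{eq:tuning}
N\to\infty,\qquad \sqrt n\,\lambda_n\to\infty,\qquad \kappa_n\to0,\qquad N\lambda_n/\kappa_n\to0 .
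\end{equation}
One choice is $N\asymp n^{1/3}$, $\lambda_n=n^{-4/9}$ and $\kappa_n=n^{-1/18}$. The tuning does not depend on $P$.

\begin{algorithm}[ht]
\caption{Screened G-estimation}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Data, a tolerance $\eta>0$, and tuning values satisfying Eq.~\eqref{eq:tuning}.
\STATE \textbf{Stage 1: weights and screening.} Cross-fit $\hat w$ and $\hat b$.
\STATE For each $Q\in\Pi_J$, compute $\hat\mu_Q=\Pn[\one_QO]$.
\STATE Let $\hat a$ be a unit vector maximising $\sum_{Q\in\Pi_J}\Pn(Q)\,\one\{|a^\top\hat\mu_Q|\le\lambda_n\}$.
\STATE Let $\hat B$ be the union of the cells $Q\in\Pi_J$ with $|\hat a^\top\hat\mu_Q|\le\lambda_n+\kappa_n|\hat\mu_Q|$.
\STATE For $0\le j\le J$, let $\hat A_j$ be the union of the cells of $\Pi_j$ that lie entirely in $\hat B$.
\STATE \textbf{Stage 2: stopping and estimation.} Let $\hat\jmath$ be the smallest $j$ with
\[
(1+\eta)\,\hat G_{\hat A_j}^\top\hat\Sigma_{\hat B}^{-1}\hat G_{\hat A_j}\;\succeq\;\hat G_{\hat B}^\top\hat\Sigma_{\hat B}^{-1}\hat G_{\hat B}.
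\]
\ENSURE $\hat\theta=\hat\theta_C$ and $\hat V=\hat V_C$ for $C=\hat A_{\hat\jmath}$.
\end{algorithmic}
\end{algorithm}

The stopping rule in Algorithm~\ref{alg:main} is met at $j=J$ at the latest, because $\hat A_J=\hat B$. The set $\hat B$ approaches $S$, but it may retain small violations, and nothing forces their bias below $n^{-1/2}$. It is nevertheless adequate for estimating $V_S$, a task that requires only consistency. The level at which the algorithm stops remains bounded as $n$ grows. At a bounded level there are finitely many cells, and each invalid one is eventually removed.

\paragraph{Inference.}
Under Assumptions~\ref{ass:rand}--\ref{ass:open} and the regularity conditions, Proposition~\ref{prop:main} gives a nonrandom set $A$ such that
\begin{equation}\label{eq:main}
\sqrt n(\hat\theta-\theta_0)\dto\mathcal N(0,V_A),\qquad
\hat V\pto V_A,\qquad 0\prec V_A\preceq(1+\eta)V_S .
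\end{equation}
Wald intervals based on $\hat V/n$ therefore need no adjustment for selection. Countably many values of $\eta$ are excluded because they cause ties in the stopping rule, and drawing $\eta$ at random avoids them. If $P(S)=1$, then $A=\R^d$ and we recover the conclusion of Faleh et al.

\subsection{Screening with learned CATEs}\label{sec:learned}

A learner such as TARNet can replace the partitions, and $S$ then need not be open. Let $\hat\Gamma$ be a cross-fitted estimate of $\Gamma$.

\begin{assumption}[Learner accuracy and margin]\label{ass:margin}
\mbox{}
\begin{enumerate}
\item[(i)] In each fold, $\|\hat\Gamma-\Gamma\|_{L_2(P)}=O_p(\delta_n)$ for a known positive sequence $\delta_n\to0$.
\item[(ii)] For a known $\alpha\in(0,\infty]$, we have $P(0<|\Delta|\le t)=O(t^\alpha)$ as $t\downarrow0$. The value $\alpha=\infty$ means that $|\Delta|$ is bounded away from zero outside $S$.
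\item[(iii)] The function $\Gamma$ and the fitted weights $\hat w$ are bounded by a constant.
\end{enumerate}
\end{assumption}

Define a width $\ell_n$ and a rate $\rho_n$ by
\[
\ell_n=\delta_n^{2/(2+\alpha)},\quad \rho_n=\delta_n^{2(1+\alpha)/(2+\alpha)}\quad(\alpha<\infty),
\qquad\qquad \ell_n=\delta_n^{1/2},\quad\rho_n=\delta_n^2\quad(\alpha=\infty).
\]
In each fold, choose the unit vector $\hat a$ for which $\hat C=\{x:|\hat a^\top\hat\Gamma(x)|\le\ell_n\}$ contains the most units of that fold. This is the maximum-consensus criterion of Fischler and Bolles (1981). Pool the retained units and compute $\hat\theta_{\hat C}$. Proposition~\ref{prop:learned} shows that it differs from the oracle estimator by $O_p(\rho_n)+o_p(n^{-1/2})$. It therefore has the limit $\mathcal N(0,V_S)$ when
\begin{equation}\label{eq:threshold}
\sqrt n\,\rho_n\to0 .
\end{equation}
This requires $\delta_n=o(n^{-3/8})$ for $\alpha=1$ and $\delta_n=o(n^{-1/4})$ for $\alpha=\infty$. The exponent in $\rho_n$, and the truncation argument behind it, are familiar from plug-in classification (Audibert and Tsybakov, 2007).

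\section{Limits of Estimation: Two Scenarios}\label{sec:limits}

Both scenarios use $H=(T,M)^\top$ and the base model
\begin{equation}\label{eq:base}
X\sim\mathrm{Uniform}[1,2],\qquad p=\tfrac12,\qquad M=TX,\qquad \E[Y\mid T,X]=(T-\tfrac12)f(X),
\end{equation}
where $f$ is bounded and equals $\theta_1+\theta_2x$ on a set of probability greater than $1/2$. Here $W=(1,x)^\top$ and $\Gamma=(f,1,x)^\top$.

These laws satisfy Assumptions~\ref{ass:rand}--\ref{ass:plur}. To see this, generate $Y_t$ from the law of $Y$ given $T=t$ and $X$, independently of $T$. Set $M(t)=tX$ and $Y(t,m)=Y_t+\theta_2(m-tX)$. Then $\E[Y-Y(0,0)\mid M,T,X]=\theta_1T+\theta_2M+T\Delta(X)$. For $a\ne\pm a_0$, the function $a^\top\Gamma$ agrees on $S$ with a nonzero affine function, so $P(a^\top\Gamma=0)\le1-P(S)<P(S)$. The mediator CATE is known, so the difficulty comes from locating $S$.

\paragraph{A: the valid region is an interval.}
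The outcome is conditionally normal with variance one. For some $c\in(3/2,2]$, we have $\Delta=0$ on $[1,c]$ and $\Delta>0$ on $(c,2]$. Since $\Omega=4$, the oracle bound for $\theta_2$ is $\sigma_c^2=48/(c-1)^3$. Call a law \emph{separated} if $\Delta$ is bounded away from zero on $(c,2]$, including the case $c=2$.

Proposition~\ref{prop:eta} shows that an estimator attaining $\sigma_c^2$ at all separated laws fails to be root-$n$ consistent at some law of this scenario. Thus no estimator satisfies Eq.~\eqref{eq:main} with $\eta=0$ for the optimal weights. Leeb and P\"otscher (2008) showed that oracle procedures behave badly along laws that change with $n$. Here the failure occurs at one fixed law.

\paragraph{B: the valid region is arbitrary.}
The outcome takes values $\pm1$, with $|f|\le1$ and $P(S)\ge0.99$. Following Balakrishnan, Kennedy and Wasserman (2023), we give the estimator the sample and a function $\hat\Gamma$ about which only the $L_2$ error is known.

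Proposition~\ref{prop:rate} shows that every estimator can be forced to have median bias of order $\rho_n$. Condition~\eqref{eq:threshold} is therefore necessary, as well as sufficient, for guaranteeing a centred normal limit. With neither Assumption~\ref{ass:open} nor a learner guarantee, every estimator can be arbitrarily slow.

\section{Discussion}\label{sec:discussion}

\subsection{Summary of findings}

When NEH may fail in part of the population, normal inference can rest on the geometry of the valid region or on the accuracy of the first stage. An open region gives inference without rates, at an efficiency loss that can be made arbitrarily small but not zero. An arbitrary region gives the exact oracle limit once the first stage satisfies Eq.~\eqref{eq:threshold}. In particular, the $n^{-1/4}$ rate is unnecessary when NEH holds everywhere. Imposed on the vector of CATEs, it is exactly what protects against separated violations on an arbitrary set.

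\subsection{Limitations and future research}

\paragraph{Plurality.} This is a substantive assumption. It fails in Scenario~D of Faleh et al., where the violation changes the slope by the same amount at every covariate value.

\paragraph{Finite samples.} Our limits concern a fixed law, as does the theorem that we extend. We do not claim uniform coverage, and we report no simulations. Algorithm~\ref{alg:main} may need very large samples when $d$ is large.

\paragraph{Observational data.} We use the known assignment probability throughout. An estimated propensity score would add a bias term to both the screening and the estimating equation.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Andrews, D.\,W.\,K. (1999). Consistent moment selection procedures for generalized method of moments estimation. \emph{Econometrica}, 67.
\item Audibert, J.-Y. and Tsybakov, A.\,B. (2007). Fast learning rates for plug-in classifiers. \emph{Ann.\ Statist.}, 35.
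\item Balakrishnan, S., Kennedy, E.\,H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica}, 60.
\item Chen, J., Chen, D.\,L. and Lewis, G. (2021). Mostly harmless machine learning: learning optimal instruments in linear IV models. arXiv:2011.06158.
\item Cheng, X. and Liao, Z. (2015). Select the valid and relevant moments: an information-based LASSO for GMM with many moments. \emph{J.\ Econometrics}, 186.
\item Chernozhukov, V. et al.\ (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics J.}, 21.
\item Devroye, L. (1982). Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. \emph{IEEE Trans.\ Pattern Anal.\ Mach.\ Intell.}, 4.
\item Faleh, R., Morelli, S. and Brandt, H. (2026). Representation learning for semiparametric causal mediation analysis under no essential heterogeneity. arXiv:2607.10540.
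\item Fischler, M.\,A. and Bolles, R.\,C. (1981). Random sample consensus. \emph{Commun.\ ACM}, 24.
\item Guo, Z. (2023). Causal inference with invalid instruments: post-selection problems and a solution using searching and sampling. \emph{J.\ R.\ Stat.\ Soc.\ B}, 85.
\item Guo, Z., Kang, H., Cai, T.\,T. and Small, D.\,S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. \emph{J.\ R.\ Stat.\ Soc.\ B}, 80.
\item Kang, H., Zhang, A., Cai, T.\,T. and Small, D.\,S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. \emph{J.\ Amer.\ Statist.\ Assoc.}, 111.
\item Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{Univ.\ California Publ.\ Statist.}, 1.
\item Leeb, H. and P\"otscher, B.\,M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{J.\ Econometrics}, 142.
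\item Mallik, A., Sen, B., Banerjee, M. and Michailidis, G. (2011). Threshold estimation based on a $p$-value framework in dose-response and regression settings. arXiv:1106.1916.
\item Mei, Z., Fan, Q. and Guo, Z. (2026). Identification and robust inference for multiple treatments with possibly invalid instruments. arXiv:2607.21481.
\item Newey, W.\,K. (1990). Efficient instrumental variables estimation of nonlinear models. \emph{Econometrica}, 58.
\item Robins, J.\,M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. \emph{Commun.\ Statist.\ Theory Methods}, 23.
\item Scheidegger, C., Guo, Z. and B\"uhlmann, P. (2025). Inference for heterogeneous treatment effects with efficient instruments and machine learning. arXiv:2503.03530.
\item Small, D.\,S. (2012). Mediation analysis without sequential ignorability: using baseline covariates interacted with random assignment as instrumental variables. \emph{J.\ Statist.\ Res.}, 46.
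\item Stone, C.\,J. (1977). Consistent nonparametric regression. \emph{Ann.\ Statist.}, 5.
\item Ten Have, T.\,R. et al.\ (2007). Causal mediation analyses with rank preserving models. \emph{Biometrics}, 63.
\item Zheng, C. and Zhou, X.-H. (2015). Causal mediation analysis in the multilevel intervention and multicomponent mediator case. \emph{J.\ R.\ Stat.\ Soc.\ B}, 77.
\end{list}}

\appendix

\section{Detailed Derivation: Locating the Valid Region}

\subsection{Notation and setup}

We write $P[F]$ for an expectation over a new observation with fitted functions held fixed, and ``w.p.a.1'' for ``with probability approaching one''. Replacing $\hat a$ by $-\hat a$ changes none of the selected sets. We therefore take $\hat a^\top a_0\ge0$ and put $v=\hat a-(\hat a^\top a_0)a_0$, which is orthogonal to $a_0$.

For a fixed integrable $F$ and any random sets $D$,
\begin{equation}\label{eq:ui}
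\Pn(D)\pto0\quad\Longrightarrow\quad\Pn[\one_D|F|]\pto0 .
\end{equation}
Indeed, $\Pn[\one_D|F|]\le s\,\Pn(D)+\Pn[|F|\one\{|F|>s\}]$ for every $s>0$. We also use the uniform law of large numbers for families with a compact index set that are Lipschitz in the index, with an integrable Lipschitz constant.

\subsection{The plurality direction}

\begin{lemma}\label{lem:plur}
Suppose Assumptions~\ref{ass:rand}--\ref{ass:plur} hold, and let $\Pn$ refer to the sample or to one fold.
\begin{enumerate}
\item[(a)] If a random unit vector $\hat a$ and a random set $C$ satisfy $\Pn(C)\ge P(S)-o_p(1)$ and $\Pn[\one_C|\hat a^\top\Gamma|]\pto0$, then $\hat a\pto a_0$ and $\Pn(C\triangle S)\pto0$.
\item[(b)] There is $c_0>0$ with the following property. If a random set $D$ and a function $\tilde\Gamma$ satisfy $\Pn(S\setminus D)+\Pn|\tilde\Gamma-\Gamma|\pto0$, then w.p.a.1, $\Pn[\one_D|u^\top\tilde\Gamma|]\ge c_0|u|$ for all $u\perp a_0$.
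\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1 (Direction).}
The function $F_t(a)=P[(1-|a^\top\Gamma|/t)_+]$ is continuous in $a$ and decreases to $P(a^\top\Gamma=0)$ as $t\downarrow0$. Fix $\epsilon>0$. Let $\mathcal K$ be the compact set of unit vectors with $a^\top a_0\ge0$ and $|a-a_0|\ge\epsilon$. The open sets $\{a:F_t(a)<P(S)-t\}$ grow as $t\downarrow0$, and they cover $\mathcal K$ by Assumption~\ref{ass:plur}. Hence one of them contains $\mathcal K$. For that $t$, average the inequality
\[
\one_C\le(1-|\hat a^\top\Gamma|/t)_++\one_C|\hat a^\top\Gamma|/t
\]
and apply the uniform law of large numbers. This gives $F_t(\hat a)\ge P(S)-o_p(1)$, so $\hat a\notin\mathcal K$ w.p.a.1.

\medskip\noindent\textbf{Step 2 (Set).}
Step 1 implies $\Pn[\one_C|a_0^\top\Gamma|]\pto0$. For every $t>0$, therefore,
\[
\Pn(C\setminus S)\le\Pn(0<|a_0^\top\Gamma|\le t)+t^{-1}\Pn[\one_C|a_0^\top\Gamma|]\pto P(0<|a_0^\top\Gamma|\le t).
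\]
Letting $t\downarrow0$ gives $\Pn(C\setminus S)\pto0$. Also $\Pn(S\setminus C)=\Pn(S)-\Pn(C)+\Pn(C\setminus S)\le o_p(1)$, which proves (a).

\medskip\noindent\textbf{Step 3 (Lower bound).}
By Assumption~\ref{ass:plur}, $P[\one_S|u^\top\Gamma|]>0$ for each unit vector $u\perp a_0$. By compactness these numbers have a positive minimum, which we call $2c_0$. For such $u$,
\[
\Pn[\one_D|u^\top\tilde\Gamma|]\ge\Pn[\one_S|u^\top\Gamma|]-\Pn[\one_{S\setminus D}|\Gamma|]-\Pn|\tilde\Gamma-\Gamma| .
\]
The uniform law of large numbers and Eq.~\eqref{eq:ui} give (b).
\end{proof}

\subsection{Exact selection at each fixed level}

Let $A_j$ be the union of the cells $Q\in\Pi_j$ with $P(Q\setminus S)=0$. These sets increase with $j$. The cells containing a given point shrink to that point, so Assumption~\ref{ass:open} gives $P(A_j\triangle S)\to0$.

\begin{lemma}\label{lem:screen}
Under Assumptions~\ref{ass:rand}--\ref{ass:open} and Eq.~\eqref{eq:tuning}, Algorithm~\ref{alg:main} satisfies $\hat a\pto a_0$ and $\Pn(\hat B\triangle S)\pto0$. For every fixed $j$, $\hat A_j=A_j$ w.p.a.1.
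\end{lemma}

\begin{proof}
\textbf{Step 1 (Cell means).}
Put $\mu_Q=P[\one_Q\Gamma]$. Since the cells are disjoint,
\[
\E\sum_{Q\in\Pi_J}|\hat\mu_Q-\mu_Q|^2\le\E|O|^2/n.
\]
Thus $\max_Q|\hat\mu_Q-\mu_Q|\le\lambda_n$ w.p.a.1. We work on this event, with $n$ so large that $\kappa_n\le1$.

Let $\Gamma_J=\mu_Q/P(Q)$ on each cell $Q\in\Pi_J$ of positive probability. The partitions generate the Borel sets, so martingale convergence gives $P|\Gamma_J-\Gamma|\to0$, and hence $\Pn|\Gamma_J-\Gamma|\pto0$. The sum $L_n=\sum_Q\Pn(Q)/P(Q)$ over these cells has mean at most $N$, so $L_n=O_p(N)$.

\medskip\noindent\textbf{Step 2 (Consistency).}
Let $C\subseteq\hat B$ be the union of the cells with $|\hat a^\top\hat\mu_Q|\le\lambda_n$. Each cell in $A_J$ has $a_0^\top\mu_Q=0$, so $|a_0^\top\hat\mu_Q|\le\lambda_n$. Because $\hat a$ is a maximiser,
\[
\Pn(\hat B)\ge\Pn(C)\ge\Pn(A_J)=P(S)-o_p(1).
\]
Each cell in $\hat B$ has $|\hat a^\top\mu_Q|\le3\lambda_n+\kappa_n|\mu_Q|$. Consequently
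\[
\Pn[\one_{\hat B}|\hat a^\top\Gamma|]\le\Pn|\Gamma_J-\Gamma|+3\lambda_nL_n+\kappa_n\Pn|\Gamma_J|\pto0 .
\]
Lemma~\ref{lem:plur}(a) applies to both $C$ and $\hat B$. It yields the first two claims and $\Pn(C\triangle S)\pto0$.

\medskip\noindent\textbf{Step 3 (No valid cell is lost).}
Put $D=C\cap A_J$, so that $\Pn(S\setminus D)\pto0$. Each cell in $D$ has $|v^\top\mu_Q|=|\hat a^\top\mu_Q|\le2\lambda_n$. By Lemma~\ref{lem:plur}(b), w.p.a.1,
\[
c_0|v|\le\Pn[\one_D|v^\top\Gamma_J|]\le2\lambda_nL_n=o_p(\kappa_n).
\]
When $|v|\le\kappa_n$, every cell in $A_J$ satisfies
\[
|\hat a^\top\hat\mu_Q|\le|a_0^\top\hat\mu_Q|+|v|\,|\hat\mu_Q|\le\lambda_n+\kappa_n|\hat\mu_Q|.
\]
Hence $A_J\subseteq\hat B$, and so $A_j\subseteq\hat A_j$, w.p.a.1.

\medskip\noindent\textbf{Step 4 (Invalid coarse cells are removed).}
Suppose $Q\in\Pi_j$ has $P(Q\setminus S)>0$. If $Q\subseteq\hat B$, then $\Pn(\hat B\setminus S)\ge\Pn(Q\setminus S)$. The left side tends to zero and the right side has a positive limit, so this event has vanishing probability. There are finitely many such cells.
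\end{proof}

\section{Inference and Asymptotic Properties}

\subsection{Regularity conditions}

Write $\hat\psi=Z\hat w(X)\{\zeta-\hat b(X)\}$.

\begin{assumption}[Regularity conditions]\label{ass:reg}
There are fixed functions $w$ and $b$ such that:
\begin{enumerate}
\item[(i)] (Finite variance) $P[|\psi|^2+|w|^2|H|^2]<\infty$.
\item[(ii)] (Convergence) In each fold, $P[|\hat\psi-\psi|^2+|\hat w-w|^2|H|^2]\pto0$.
\item[(iii)] (Non-degeneracy) $G_S$ is nonsingular and $\Omega(X)>0$ almost surely.
\end{enumerate}
\end{assumption}

\paragraph{Discussion of the conditions.}
Suppose the fitted weights are uniformly bounded. Then (i) and (ii) hold whenever $\hat w$ and $\hat b$ converge in $L_2(P)$, in probability, to square-integrable limits. This follows from dominated convergence and the identity
\[
\hat\psi-\psi=Z(\hat w-w)(\zeta-b)-Z\hat w(\hat b-b).
\]

\subsection{G-estimation on an estimated set}

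\begin{lemma}\label{lem:gest}
Suppose Assumptions~\ref{ass:rand}, \ref{ass:neh} and~\ref{ass:reg} hold. Let $A$ be a fixed set with $P(A\setminus S)=0$. Let $C$ be a random set, possibly different in each fold, with $\Pn(C\triangle A)\pto0$.
\begin{enumerate}
\item[(a)] We have $\hat G_C\pto G_A$. If $G_A$ is nonsingular, then $\hat\theta_C\pto\theta_0$ and $\hat\Sigma_C\pto\Sigma_A\succ0$.
\item[(b)] Suppose that $G_A$ is nonsingular and that, in each fold, $C$ depends only on the training data and that fold's covariates. Then
\[
\hat G_C(\hat\theta_C-\theta_0)=\Pn[\one_A\psi]+\Pn[\one_C\hat w\Delta]+o_p(n^{-1/2}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1 (Consistency).}
By Markov's inequality conditional on the training data, Assumption~\ref{ass:reg}(ii) also holds with $\Pn$ in place of $P$. Together with Eq.~\eqref{eq:ui}, this gives
\[
\Pn|\one_C\hat\psi-\one_A\psi|^2\pto0,\qquad \Pn[|\one_C\hat w-\one_Aw|^2|H|^2]\pto0 .
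\]
Hence $\hat G_C\pto G_A$ and $\Pn[\one_C\hat\psi]\pto P[\one_Aw\Delta]=0$. If $G_A$ is nonsingular, the identity $\hat G_C(\hat\theta_C-\theta_0)=\Pn[\one_C\hat\psi]$ gives consistency.

The fitted score $\one_C\{\hat\psi-Z\hat wH^\top(\hat\theta_C-\theta_0)\}$ is then within $o_p(1)$ of $\one_A\psi$ in $L_2(\Pn)$, so $\hat\Sigma_C\pto\Sigma_A$. If $u^\top\Sigma_Au=0$, then $P[\one_A(u^\top w)^2\Omega]=0$. This forces $u^\top G_A=0$, and so $u=0$.

\medskip\noindent\textbf{Step 2 (Expansion).}
Fix a fold, and condition on its covariates and on the training data $\mathcal T$. The variables $\one_C\hat\psi-\one_A\psi$ are then independent across the fold's units. Their means are $\one_C\hat w\Delta$, because $\E[Z\mid X]=0$ and $\Delta=0$ almost surely on $A$. The average of their conditional second moments is at most
\[
2\,\Pn\bigl[\E(|\hat\psi-\psi|^2\mid X,\mathcal T)\bigr]+2\,\Pn\bigl[\one_{C\triangle A}\,\E(|\psi|^2\mid X)\bigr].
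\]
This is $o_p(1)$ by Markov's inequality and Eq.~\eqref{eq:ui}. Apply Chebyshev's inequality conditionally and sum over the folds.
\end{proof}

\subsection{Asymptotic normality for an open region}

\begin{proposition}[Asymptotic normality without rates or separation]\label{prop:main}
Suppose Assumptions~\ref{ass:rand}--\ref{ass:open} and~\ref{ass:reg} hold, and let $(\hat\theta,\hat V)$ be the output of Algorithm~\ref{alg:main}.
\begin{enumerate}
\item[(a)] For every $\eta>0$ outside a countable set determined by $(P,w,b)$, there is a nonrandom set $A$ with $P(A\setminus S)=0$ such that
\[
\sqrt n(\hat\theta-\theta_0)=G_A^{-1}\sqrt n\,\Pn[\one_A\psi]+o_p(1)\dto\mathcal N(0,V_A),
\]
with $\hat V\pto V_A$ and $0\prec V_A\preceq(1+\eta)V_S$.
\item[(b)] If $P(S)=1$, this holds for every $\eta>0$, with $A=\R^d$.
\item[(c)] If $\eta$ is drawn uniformly from $(0,\eta_0)$, independently of everything else, then $\sqrt n\,\hat V^{-1/2}(\hat\theta-\theta_0)$ converges to the standard normal law on $\R^K$, and $\hat V\preceq(1+\eta_0)V_S$ w.p.a.1.
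\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1 (The oracle variance is estimated).}
Lemmas~\ref{lem:screen} and~\ref{lem:gest}(a) give $\hat G_{\hat B}\pto G_S$ and $\hat\Sigma_{\hat B}\pto\Sigma_S\succ0$. They also give $\hat G_{\hat A_j}\pto G_{A_j}$ for each fixed $j$.

\medskip\noindent\textbf{Step 2 (The selected level stabilises).}
Define
\[
r_j=\lambda_{\min}\bigl(V_S^{1/2}G_{A_j}^\top\Sigma_S^{-1}G_{A_j}V_S^{1/2}\bigr),
\]
and define $\hat r_j$ in the same way from $\hat V_{\hat B}$, $\hat G_{\hat A_j}$ and $\hat\Sigma_{\hat B}$. The algorithm stops at the first $j$ with $(1+\eta)\hat r_j\ge1$. By Step 1, $\hat r_j\pto r_j$ for each $j$. Dominated convergence gives $G_{A_j}\to G_S$, and $V_S^{-1}=G_S^\top\Sigma_S^{-1}G_S$, so $r_j\to1$.

Exclude the countably many $\eta$ for which $(1+\eta)r_j=1$ for some $j$. Then $j^*=\min\{j:(1+\eta)r_j>1\}$ is finite, and $(1+\eta)r_j<1$ for $j<j^*$. Thus $\hat\jmath=j^*$ w.p.a.1. By Lemma~\ref{lem:screen}, the selected set equals $A=A_{j^*}$ w.p.a.1.

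\medskip\noindent\textbf{Step 3 (CLT).}
Since $r_{j^*}>0$, the matrix $G_A$ is nonsingular. Apply Lemma~\ref{lem:gest} with $C=A$. The term $\Pn[\one_A\hat w\Delta]$ is zero almost surely, so the expansion and the limit of $\hat V$ follow. The central limit theorem applies to $\one_A\psi$. Since $\Sigma_A\preceq\Sigma_S$,
\[
V_A\preceq G_A^{-1}\Sigma_SG_A^{-\top}=(G_A^\top\Sigma_S^{-1}G_A)^{-1}\preceq r_{j^*}^{-1}V_S\preceq(1+\eta)V_S .
\]
This proves (a). If $P(S)=1$, then $A_0=\R^d$ and $r_0=1$, so $\hat\jmath=0$ w.p.a.1 for every $\eta>0$. This proves (b). For (c), condition on $\eta$, apply (a), and use dominated convergence.
\end{proof}

\subsection{A default first stage}

\begin{proposition}[No assumption on a learner is needed]\label{prop:default}
Fix $\Lambda>0$. There is a single first-stage procedure that satisfies Assumption~\ref{ass:reg} for every law obeying Assumptions~\ref{ass:rand}--\ref{ass:open} with $\Omega(X)>0$ almost surely. If $|W|/\Omega\le\Lambda$ on $S$, it has $V_S=I_S^{-1}$.
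\end{proposition}

\begin{proof}
On the training data, compute $\hat a$ as in Algorithm~\ref{alg:main} and define $\tilde\theta$ by $\hat a\propto(1,-\tilde\theta^\top)^\top$. Lemma~\ref{lem:screen} gives $\tilde\theta\pto\theta_0$.

In each arm, estimate the first and second conditional moments of $(Y,H)$ by $k$-nearest-neighbour regression, with $k\to\infty$, $k/n\to0$ and ties handled as in Stone (1977). Stone's theorem states that, for any covariate law and any $r\ge1$, such estimates are consistent in $L_r$ whenever the response has a finite $r$th moment. Substituting them and $\tilde\theta$ gives estimates $\hat W$ and $\hat\Omega$ that converge in probability at a new observation. It also gives an $L_2$-consistent estimate $\hat b$ of
\[
b(X)=(1-p)\E[\zeta\mid T=1,X]+p\,\E[\zeta\mid T=0,X],
\]
which equals $g$ on $S$.

Let $\hat w$ be the projection of $\hat W/\hat\Omega$ onto the ball of radius $\Lambda$, with $\hat w=0$ if $\hat\Omega\le0$. By bounded convergence it converges in $L_2(P)$ to the projection $w$ of $W/\Omega$, so conditions (i) and (ii) hold. We have $w=s(X)W$ with $s>0$, so $G_S=P[\one_S\,sWW^\top]$. This is positive definite by Assumption~\ref{ass:plur}, applied to vectors $a$ with first entry zero. If $|W|/\Omega\le\Lambda$ on $S$, then $w=W/\Omega$ there, and $G_S=\Sigma_S=I_S$.
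\end{proof}

\subsection{Asymptotic normality for an arbitrary region}

\begin{proposition}[Oracle expansion with learned CATEs]\label{prop:learned}
Under Assumptions~\ref{ass:rand}--\ref{ass:plur}, \ref{ass:margin} and~\ref{ass:reg}, the estimator of Section~\ref{sec:learned} satisfies
\[
\hat\theta_{\hat C}-\theta_0=G_S^{-1}\Pn[\one_S\psi]+O_p(\rho_n)+o_p(n^{-1/2}),\qquad \hat V_{\hat C}\pto V_S .
\]
If $\sqrt n\rho_n\to0$, then $\sqrt n(\hat\theta_{\hat C}-\theta_0)\dto\mathcal N(0,V_S)$.
\end{proposition}

\begin{proof}
\textbf{Step 1 (Consistency of the set).}
Work within one fold and put $e=|\hat\Gamma-\Gamma|$. Conditional Markov gives $\Pn[e^2]=O_p(\delta_n^2)$. Since $\delta_n/\ell_n\to0$, it follows that $\Pn(e>\ell_n)\pto0$. The direction $a_0$ retains every unit in $S\cap\{e\le\ell_n\}$, so $\Pn(\hat C)\ge P(S)-o_p(1)$. On $\hat C$ we have $|\hat a^\top\Gamma|\le\ell_n+e$. Lemma~\ref{lem:plur}(a) gives $\hat a\pto a_0$ and $\Pn(\hat C\triangle S)\pto0$.

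\medskip\noindent\textbf{Step 2 (Size of the retained violations).}
On $D=\hat C\cap S\cap\{e\le\ell_n\}$ we have $|v^\top\Gamma|=|\hat a^\top\Gamma|\le2\ell_n$. Lemma~\ref{lem:plur}(b) gives $|v|\le2\ell_n/c_0$ w.p.a.1. Now $(\hat a^\top a_0)\,a_0^\top\Gamma=\hat a^\top\Gamma-v^\top\Gamma$, the function $\Gamma$ is bounded, and $\Delta$ is a constant multiple of $a_0^\top\Gamma$. Hence there is a constant $c_1$ such that, w.p.a.1,
\[
|\Delta|\le c_1(\ell_n+e)\qquad\text{on }\hat C .
\]

\medskip\noindent\textbf{Step 3 (Bias).}
For $\alpha<\infty$, distinguish $e\le\ell_n$ from $e>\ell_n$ to obtain
\[
\one_{\hat C}|\Delta|\le2c_1\ell_n\one\{0<|\Delta|\le2c_1\ell_n\}+2c_1e^2/\ell_n .
\]
The sample mean of the right side is $O_p(\ell_n^{1+\alpha}+\delta_n^2/\ell_n)=O_p(\rho_n)$.

For $\alpha=\infty$, let $|\Delta|\ge t_0>0$ outside $S$. Once $c_1\ell_n\le t_0/2$, Step 2 gives $|\Delta|\le2c_1e$ on $\hat C\setminus S$. Hence $\one_{\hat C}|\Delta|\le4c_1^2e^2/t_0$, whose sample mean is $O_p(\delta_n^2)$.

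In both cases $\Pn[\one_{\hat C}\hat w\Delta]=O_p(\rho_n)$, because $\hat w$ is bounded. The set $\hat C$ uses only the training data and the fold's covariates. Lemma~\ref{lem:gest} with $A=S$ completes the proof.
\end{proof}

\section{Detailed Derivation: Lower Bounds}

Both proofs construct one fixed law as the limit of successive perturbations, in the manner of the slow-rate constructions of Devroye (1982). Estimators may be randomised. Write $P_f$ for the law in Eq.~\eqref{eq:base}. In either scenario, the conditional outcome laws for $f$ and $f'$ are at total variation distance at most $|f(X)-f'(X)|$. Therefore
\begin{equation}\label{eq:tv}
\mathrm{TV}(P_f^n,P_{f'}^n)\le n\|f-f'\|_{L_1}.
\end{equation}

\subsection{Scenario A}

\begin{proposition}[The oracle variance is unattainable]\label{prop:eta}
Suppose that, under every separated law of Scenario A, $\sqrt n(\hat\theta_2-\theta_2)$ has a centred normal limit with variance at most $\sigma_c^2$. Then there are a law of Scenario A and sample sizes $n_k\to\infty$ along which $\sqrt{n_k}\,(\hat\theta_2-\theta_2)\to\infty$ in probability.
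\end{proposition}

\begin{proof}
The sample is equivalent to $(X_i,T_i,R_i)_{i\le n}$, where $R_i=Z_iY_i=f(X_i)+2\xi_i$ and the $\xi_i$ are standard normal and independent of $(X_i,T_i)$.

\medskip\noindent\textbf{Step 1 (The estimator must follow least squares).}
We use an averaging argument that goes back to Le Cam (1953). Fix a separated law with endpoint $c$. Hold $f$ fixed on $(c,2]$, and set $f=W^\top\theta$ on $[1,c]$. Draw $\theta$ uniformly from a ball $\mathcal B$ around the original parameter, small enough that all these laws are separated.

Let $\bar\theta$ be the least-squares coefficient of $R$ on $W$ among units with $X_i\le c$, which exists w.p.a.1. Put $U_n=\sqrt n(\bar\theta-\theta)$. Let $\mathcal R$ consist of all $(X_i,T_i)$, the least-squares residuals, the $R_i$ with $X_i>c$, and the estimator's auxiliary randomness. The data are a function of $(\bar\theta,\mathcal R)$. The pair $(U_n,\mathcal R)$ is independent of $\theta$. Given $\mathcal R$, the vector $U_n$ is centred normal, with covariance converging in probability to $I_S^{-1}$.

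A shift of size $o_p(1)$ changes the uniform law on $\mathcal B$ by $o_p(1)$ in total variation. Thus $(\bar\theta,\mathcal R,U_n)=(\theta+U_n/\sqrt n,\mathcal R,U_n)$ is within $o(1)$ in total variation of $(\theta,\mathcal R,U_n)$. The latter is within $o(1)$ of $(\theta,\mathcal R,U)$, where $U\sim\mathcal N(0,I_S^{-1})$ is independent of $(\theta,\mathcal R)$.

The difference $D_n=\sqrt n(\hat\theta_2-\bar\theta_2)$ is a function of $(\bar\theta,\mathcal R)$. Under the mixture over $\theta$, therefore,
\[
\E\,e^{iz\sqrt n(\hat\theta_2-\theta_2)}=\E[e^{izD_n}]\,e^{-z^2\sigma_c^2/2}+o(1)\qquad(z\in\R).
\]
By hypothesis and dominated convergence, the left side has a real limit of at least $e^{-z^2\sigma_c^2/2}$. Hence $\E\,e^{izD_n}\to1$ for every $z$, and $D_n\pto0$ under the mixture.

\medskip\noindent\textbf{Step 2 (A small violation causes a large bias).}
Take $0<u<c-3/2$ and $s>0$, and add $s/\sqrt n$ to $f$ on $(c-u,c]$. The resulting law is separated, with endpoint $c-u$ and the same $\theta$. Its likelihood ratio against the unperturbed law has second moment
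\[
\{1+u(e^{s^2/(4n)}-1)\}^n,
\]
which is bounded in $n$ and free of $\theta$. By Cauchy--Schwarz, $D_n\pto0$ under the perturbed mixture as well. Here $\bar\theta$ is still computed on $[1,c]$. The least-squares formula now shows that, under the perturbed mixture,
\[
\sqrt n(\hat\theta_2-\theta_2)\dto\mathcal N(s\beta,\sigma_c^2),\qquad
\beta=\frac{\int_{c-u}^c(x-\bar x)\,dx}{\int_1^c(x-\bar x)^2\,dx}>0,\qquad \bar x=\frac{1+c}{2}.
\]
Given $k$, choose $s$ so that this limit puts mass greater than $1-1/k$ above $k+1$. For every sufficiently large $n$, some $\theta\in\mathcal B$ then gives a perturbed law with
\begin{equation}\label{eq:hit}
\Pr\{\sqrt n(\hat\theta_2-\theta_2)>k+1\}>1-1/k .
\end{equation}
We choose $\mathcal B$ and $u$ first, then $s$, and then $n$. In this order, the changes in $\theta$, in $c$, and in $f$ in supremum norm can all be made smaller than any prescribed $\epsilon_k>0$.

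\medskip\noindent\textbf{Step 3 (One fixed law).}
Start from $f_0=0$ and $c_0=2$. Apply Steps 1 and 2 repeatedly, obtaining $(f_k,\theta^{(k)},c_k)$ and increasing sample sizes $n_k$ for which Eq.~\eqref{eq:hit} holds. Let $\gamma_k>0$ be the infimum of $f_k-W^\top\theta^{(k)}$ on $(c_k,2]$. Prescribe $\epsilon_1=1/8$ and
\[
\epsilon_{k+1}=\tfrac12\min\{\epsilon_k,\ 1/(kn_k),\ \gamma_k/6\}.
\]
The sequence has a limit $(f,\theta,c)$ with $c\ge7/4$, and $f=W^\top\theta$ on $[1,c]$. On $(c_k,2]$ we have $f=f_k$. Since $|W|\le3$ and $|\theta-\theta^{(k)}|\le\gamma_k/6$, we have $f-W^\top\theta\ge\gamma_k/2$ there. The limit therefore belongs to Scenario A.

By Eq.~\eqref{eq:tv}, $\mathrm{TV}(P_f^{n_k},P_{f_k}^{n_k})\le1/k$. Also $\sqrt{n_k}\,|\theta-\theta^{(k)}|\le1$. Under $P_f$, Eq.~\eqref{eq:hit} then gives $\Pr\{\sqrt{n_k}(\hat\theta_2-\theta_2)>k\}\ge1-2/k$.
\end{proof}

\subsection{Scenario B}

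\begin{proposition}[The rate $\rho_n$ is sharp]\label{prop:rate}
Fix $\alpha\in(0,\infty]$, a positive sequence $\delta_n\to0$, and an infinite set $\mathcal I$ of sample sizes. Let $\hat\theta_2$ be any estimator based on the sample and a supplied function $\hat\Gamma_n$. There are a law of Scenario B satisfying Assumption~\ref{ass:margin}(ii), and deterministic functions with $\|\hat\Gamma_n-\Gamma\|_{L_2(P)}\le\delta_n$ for all $n$, such that
\begin{equation}\label{eq:median}
\Pr\{s_k(\hat\theta_2-\theta_2)\ge\rho_{n_k}/200\}\ge\tfrac12-\tfrac2k
\end{equation}
for some signs $s_k$ and increasing sample sizes $n_k\in\mathcal I$. Consequently:
\begin{enumerate}
\item[(a)] If $\sqrt n\rho_n\not\to0$, no estimator gives $\sqrt n(\hat\theta_2-\theta_2)$ a centred normal limit for all such laws and learners.
\item[(b)] For any estimator based on the sample alone and any positive sequence $r_n\to0$, some law of Scenario B has $\limsup_n\Pr(|\hat\theta_2-\theta_2|\ge r_n)\ge1/2$. This law can be chosen with $|\Delta|\ge1/16$ outside $S$.
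\end{enumerate}
\end{proposition}

The remaining conditions of Proposition~\ref{prop:learned} hold for these laws with $\hat w=W$ and $\hat b=0$. The upper and lower bounds therefore concern the same model.

\begin{proof}
We construct functions $f_k$, slopes $\vartheta_k$ and decreasing sets $S_k$, with $f_k(x)=\vartheta_kx$ on $S_k$. In this proof $S_0=[1,2]$, $f_0=0$ and $\vartheta_0=0$.

\medskip\noindent\textbf{Step 1 (Scales).}
For $k\ge1$, set $t_k=(\delta_{n_k}/10)^{2/(2+\alpha)}$ if $\alpha<\infty$, and $t_k=1/8$ otherwise. Put $u_k=(\delta_{n_k}/10)^2/t_k^2$. Then $t_ku_k\ge\rho_{n_k}/100$, and $u_k=t_k^\alpha$ if $\alpha<\infty$. With $t_0=1/8$ and $u_0=1/100$, choose $n_k\in\mathcal I$ increasing so quickly that, for all $k\ge1$,
\[
t_k\le t_{k-1},\qquad u_k\le u_{k-1}/4,\qquad \delta_{n_{k+1}}\le\min\{\delta_{n_k}/2,\ 1/(kn_k)\}.
\]
Every function below is then bounded by $2(t_0+\sum_{k\ge1}t_ku_k)<1$.

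\medskip\noindent\textbf{Step 2 (One perturbation).}
At sample size $n_k$, supply $\hat\Gamma_{n_k}=(f_{k-1},1,x)^\top$. Choose a sign $s_k$ for which the event $E_k=\{s_k(\hat\theta_2-\vartheta_{k-1})\ge0\}$ has probability at least $1/2$ under $f_{k-1}$.

Divide $[1,2]$ into $q$ equal intervals and mark each independently with probability $u_k$. Let $B$ be the marked part of $S_{k-1}$, and define
\[
f^B(x)=f_{k-1}(x)+s_kt_k\,x\,\{\one_B(x)-u_k\}\,\one_{S_{k-1}}(x).
\]
With $\vartheta_k=\vartheta_{k-1}-s_kt_ku_k$, this function equals $\vartheta_kx$ on $S_{k-1}\setminus B$ and $(\vartheta_k+s_kt_k)x$ on $B$. Its mean over the marks is $f_{k-1}$.

With probability at least $1-n_k^2/q$, the covariates fall in distinct intervals. The values $f^B(X_i)$ are then independent given the covariates. Because the outcome is binary, each likelihood factor is affine in $f^B(X_i)$. On this event, the average likelihood therefore equals the likelihood under $f_{k-1}$. It follows that the average of $P_{f^B}^{n_k}(E_k)$ over the marks is at least $1/2-n_k^2/q$.

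The length of $B$ has mean at most $u_k$ and variance at most $u_k/q$. It exceeds $2u_k$ with probability at most $1/(qu_k)$. For large $q$, some realisation $B_k$ therefore has length at most $2u_k$ and satisfies
\[
P_{f_k}^{n_k}(E_k)\ge\tfrac12-\tfrac1k,\qquad\text{where } f_k=f^{B_k}.
\]
Put $S_k=S_{k-1}\setminus B_k$. Since $x\le2$,
\[
\|f_k-f_{k-1}\|_{L_2}^2\le4t_k^2(u_k^2+2u_k)\le12t_k^2u_k\le\delta_{n_k}^2/4 .
\]

\medskip\noindent\textbf{Step 3 (The limiting law).}
The $f_k$ converge pointwise and in $L_2$ to a function $f$, with $\|f-f_{k-1}\|_{L_2}\le\delta_{n_k}$. The supplied functions thus have the required accuracy. At all other sample sizes, supply $\Gamma$ itself.

Put $\theta_1=0$ and $\theta_2=\lim_k\vartheta_k$, so that $|\theta_2-\vartheta_k|\le t_ku_k/3$. Then $\Delta=0$ on $\bigcap_kS_k$. On $B_k$,
\[
|\Delta(x)|=|\vartheta_k-\theta_2+s_kt_k|\,x\ge t_k/2.
\]
Hence $P(S)\ge1-2\sum_{k\ge1}u_k\ge0.99$. If $\alpha=\infty$, then $|\Delta|\ge1/16$ outside $S$. Otherwise,
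\[
P(0<|\Delta|\le t)\le\sum_{k\ge1:\,t_k\le2t}2u_k\le3(2t)^\alpha .
\]

\medskip\noindent\textbf{Step 4 (Conclusion).}
By Eq.~\eqref{eq:tv}, $\mathrm{TV}(P_f^{n_k},P_{f_k}^{n_k})\le n_k\delta_{n_{k+1}}\le1/k$, so $P_f^{n_k}(E_k)\ge1/2-2/k$. On $E_k$,
\[
s_k(\hat\theta_2-\theta_2)\ge t_ku_k-t_ku_k/3\ge\rho_{n_k}/200,
\]
which proves Eq.~\eqref{eq:median}.

For (a), choose $\mathcal I$ on which $\sqrt n\rho_n$ is bounded away from zero. A centred normal law gives mass strictly below $1/2$ to each closed half-line that excludes zero, so such a limit would contradict Eq.~\eqref{eq:median}. For (b), take $\alpha=\infty$ and $\delta_n^2=200r_n$, and let the estimator ignore $\hat\Gamma_n$.
\end{proof}

\end{document}
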